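# How Simply Can Near-Lossless Token Prediction by Optimally Trained Transformers Be Proved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akman, Feldman Starosta, Saldi and Yüksel showed that an optimally trained quantized Transformer predicts a hidden Markov or stationary ergodic source with arbitrarily small error. We give a short, self-contained proof of both of their main theorems. A single layer of uniform attention collects the context exactly, so no error has to be propagated through the network. Training is then treated as maximum likelihood for the joint law of a context and its label, so no context has to be analyzed separately. This yields one deterministic inequality, valid for every source and every data set, from which both theorems follow. Each term of our bound is at most the corresponding original term, and the conditions on the sample size and the attention temperature are no longer needed.

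## 1. Introduction

How close can a trained Transformer with a finite context come to the predictor that knows both the source and the whole past? Akman, Feldman Starosta, Saldi and Yüksel (2026), cited below as [AFSY], answer this for Transformers trained by dynamic programming over a finite grid of weights. For hidden Markov sources of order $N$, their main theorem bounds the error by four terms: memory, quantization, sample size and architecture. A companion theorem gives vanishing error for stationary ergodic sources.

Most of their proof is spent on two tasks. The first is to control a network that copies the context one token at a time by sharp attention. Each copy is inexact, and the errors must be followed through the state quantizer and a steep interpolating network. The second is to show that every context is sampled often enough to estimate its label distribution. We show that both tasks can be avoided, with the architecture, grids and training rule unchanged.

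### 1.1 Related Works

**Training by optimal control.** The training scheme is due to Akman, Saldi and Yüksel (2026a), who also study its generalization (2026b). The closest work is [AFSY], which contains the only earlier proof of these theorems known to us. From it we keep the four-term decomposition, the block lifting, the token embedding, the base-$R$ coding of contexts, and the plan of comparing the trained network with an explicit one.

**Representation by Transformers.** Giving each context an identifier and then looking up the output is the strategy of Yun et al. (2020). It is also known that averaging can replace selective attention: see Kajitsuka and Sato (2024), Madden et al. (2024, §8) and Jiao et al. (2025). We use this idea in an integer form that the quantizers leave untouched.

**Filter stability and memory.** The contraction in Proposition 2.4 is that of McDonald and Yüksel (2020, Lemma 3.2 and Theorem 3.3 of the arXiv version). We reprove it from a standard inequality on conditional laws, which also controls the quantization error. Sharan et al. (2018) and Han et al. (2024) bound the cost of a finite window by information-theoretic means.

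**Relative entropy.** Our comparison of divergences, (C.1), is a case of the Gibbs variational inequality. It is related to the weak triangle inequalities for Rényi divergences (Mironov, 2017). The estimate (C.2) is Kantorovich's inequality. Sharper concentration bounds than Lemma C.1 appear in Mardia et al. (2018) and Agrawal (2020). We prove the versions that we use.

### 1.2 Contributions

We prove the theorems of [AFSY, §5.1 and §5.2] as Theorem 5.2 and Corollary 5.4. The proof changes as follows.

| Step | In [AFSY] | Here |
|---|---|---|
| Quantization | Posterior perturbation, then a separate reconstruction bound | One change of channel |
| Gathering the context | $M$ inexact attention layers | One exact average |
| Lookup | Interpolate, round the weights, prove Lipschitz and stability bounds | Round the table, then reproduce it exactly |
| Training | Occupancy bound, concentration for each context, three estimates on softmax and divergence | Jensen's and Pinsker's inequalities for one joint law, then a Chernoff bound |

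No lemma of [AFSY] is used. Sections 2–5 give the setting and the statements, and Appendices A–C give all proofs.

## 2. Prediction from a Finite Quantized Memory

We write $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$ for total variation and $D(\nu\|\nu')$ for relative entropy. The Dobrushin coefficient of a kernel $G$ is
$$\delta(G)=1-\sup_{a,a'}\|G(\cdot\mid a)-G(\cdot\mid a')\|.$$
We use three standard facts:

- Dobrushin's (1956) contraction, $\|\nu G-\nu'G\|\le(1-\delta(G))\|\nu-\nu'\|$;
- subadditivity, $\|\bigotimes_j\nu_j-\bigotimes_j\nu_j'\|\le\sum_j\|\nu_j-\nu_j'\|$;
- Pinsker's inequality, $\|\nu-\nu'\|\le\sqrt{D(\nu\|\nu')/2}$.

The latent source $Z=(Z_t)_{t\ge0}$ takes values in a finite set $S$. The observations lie in a compact metric space $(\mathbb Y,\rho)$ with a reference probability measure $\mu$. Given $Z$, they are independent, and $Y_t$ has law $Q(\cdot\mid Z_t)$ with $\mu$-density $\psi(\cdot\mid Z_t)$.

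Let $q^s$ be a measurable nearest-point map onto a $1/s$-net of $R=R(s)$ points. We identify the net with $\Lambda=\{1,\dots,R\}$. Each cell $C_v=(q^s)^{-1}(v)$ has diameter at most $2/s$. We make the same standing assumptions as [AFSY].

**Assumption 2.1.** For all $y,y',z,s,v$:

- (A1) $\psi(y\mid z)\ge q_{\min}>0$;
- (A2) $|\psi(y\mid z)-\psi(y'\mid z)|\le L_\psi\,\rho(y,y')$;
- (A3) $\mu(C_v)\ge\mu^s_{\min}>0$.

Put $\theta=q_{\min}\mu^s_{\min}$. Since $\psi(\cdot\mid z)$ integrates to one and the cells partition $\mathbb Y$,
$$q_{\min}\le1,\qquad \theta\le 1/R. \tag{2.1}$$

Fix $r\ge M\ge1$ and define
$$P_r=\Pr(Y_{r+1}\in\cdot\mid Y_{0:r}),\qquad P_r^M=\Pr(Y_{r+1}\in\cdot\mid Y_{r-M+1:r}),\qquad \varepsilon_{M,r}=\mathbb E\|P_r-P_r^M\|.$$
The quantized window is $\mathbf w_r=(q^s(Y_{r-M+1}),\dots,q^s(Y_r))$. Write the law of $(\mathbf w_r,q^s(Y_{r+1}))$ on $\Lambda^M\times\Lambda$ as
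$$\pi(w,v)=p(w)\,\hat P(v\mid w),$$
where $p$ is the law of $\mathbf w_r$. Since $Q(C_v\mid z)\ge\theta$, conditioning on $Z$ gives
$$p(w)>0,\qquad \hat P(v\mid w)\ge\theta. \tag{2.2}$$
A law $\nu$ on $\Lambda$ is carried back to $\mathbb Y$ by the kernel $\Xi_s(\nu)=\sum_v\nu(v)\,\mu(\cdot\mid C_v)$.

**Proposition 2.2.** *For every source,*
$$\mathbb E\big\|P_r^M-\Xi_s(\hat P(\cdot\mid\mathbf w_r))\big\|\le(2M+1)\frac{L_\psi}{s}.$$

### 2.1 Stationary Sources

**Proposition 2.3.** *If $Z$ is stationary, then $\sup_{r\ge M}\varepsilon_{M,r}\to0$ as $M\to\infty$.*

### 2.2 Markov Sources of Order $N$

Let $Z$ be a time-homogeneous Markov chain of order $N$, with any initial law. Let $\mathbf T$ be the transition kernel from a block of $N$ consecutive states to the next $N$ states. Let $\mathbf Q=Q^{\otimes N}$ be the channel on blocks, and set
$$\boldsymbol\alpha=(1-\delta(\mathbf T))(2-\delta(\mathbf Q)).$$

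**Proposition 2.4.** *For $r\ge M\ge N$, we have $\varepsilon_{M,r}\le\boldsymbol\alpha^{\lfloor M/N\rfloor}$.*

## 3. The Quantized Transformer and Its Training

We recall the model of [AFSY, §3 and §5]. As there, we take $R\ge2$. (If $R=1$, every network outputs $\hat P$ exactly.)

### 3.1 The Grids

Let $M_{\mathbb X}$ and $M_{\mathbb U}$ be integers with
$$M_{\mathbb X}\ge\max\{R,\ 1+\log(1/\theta)\},\qquad M_{\mathbb U}\ge\max\{2R^M,\ 2\log(1/\theta)\}. \tag{3.1}$$
Token coordinates lie on the uniform $n$-point grid of $[-M_{\mathbb X},M_{\mathbb X}]$. Weights lie on the uniform $m$-point grid of $[-M_{\mathbb U},M_{\mathbb U}]$. The spacings are
$$h_{\mathbb X}=\frac{2M_{\mathbb X}}{n-1},\qquad h_{\mathbb U}=\frac{2M_{\mathbb U}}{m-1}.$$
The masses of the empirical measure of the $M$ tokens are rounded to multiples of $1/(l-1)$.

The levels $(n,m,l)$ are *aligning* if $1/h_{\mathbb X}$ and $1/h_{\mathbb U}$ are integers and $M$ divides $l-1$. We assume (3.1) and aligning levels throughout. Each grid then consists of all multiples of its spacing within its range, and in particular contains the integers in that range. The rounding of masses has no effect, so we omit it. Set
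$$\eta_0=\frac{h_{\mathbb X}+h_{\mathbb U}}2=\frac{M_{\mathbb X}}{n-1}+\frac{M_{\mathbb U}}{m-1}.$$

### 3.2 The Dynamics

Tokens have dimension $d=2M+R+1$. We write them as
$$x=(a,b,g,z)\in\mathbb R^M\times\mathbb R\times\mathbb R^M\times\mathbb R^R,$$
with positional, value, gather and logit blocks. A window $w$ is embedded as $x^i=(e_i,w_i,0,0)$, $1\le i\le M$. With $\sigma$ the ReLU and $\beta\ge0$, a layer acts by
$$x^i\ \longmapsto\ Q_n\left(W_W\,\sigma(W_Ax^i+W_b)+\frac{\sum_je^{\beta\langle W_Qx^i,W_Kx^j\rangle}\,W_Vx^j}{\sum_je^{\beta\langle W_Qx^i,W_Kx^j\rangle}}\right),$$
where $Q_n$ rounds each coordinate to a nearest grid point.

There are $M+1$ layers. The first $M$ have at least $2d$ hidden units and the last has at least $R^M+M$, which are the widths used in [AFSY]. A *policy* $\gamma$ is a choice of grid weights for all layers. Its prediction $\mathsf T^\gamma(\cdot\mid w)$ is the softmax of the final logit block of token $M$.

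### 3.3 The Loss

Let $\tilde\pi$ be the empirical law of $K$ training pairs in $\Lambda^M\times\Lambda$. As in [AFSY, §5], the trained policy $\gamma^*$ is any minimizer of the empirical cross-entropy
$$V(\gamma)=-\sum_{w,v}\tilde\pi(w,v)\log\mathsf T^\gamma(v\mid w).$$
The model is finite and deterministic, so dynamic programming with terminal cost $V$ returns such a minimizer.

We use only that $V(\gamma^*)\le V(\gamma^\circ)$ for the policy $\gamma^\circ$ of the next section. It therefore makes no difference whether the embedding and readout are also trained, or whether policies are required to preserve positions.

## 4. Construction of a Comparison Transformer

The network does three things. Each token writes its value into its own slot of the gather block. Uniform attention adds up these blocks, which produces the window $w$. The last layer reads a rounded table of log-probabilities.

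**Theorem 4.1.** *There is a policy $\gamma^\circ$, preserving the positional blocks, such that for all $\beta\ge0$ and all $w,v$,*
$$\mathsf T^{\gamma^\circ}(v\mid w)=\frac{\hat P(v\mid w)\,e^{f_w(v)}}{\sum_u\hat P(u\mid w)\,e^{f_w(u)}},\qquad\text{where } |f_w(v)|\le\eta_0 .$$

## 5. Main Results: Error of the Trained Transformer

The prediction error is
$$\mathrm{Err}_r=\mathbb E_{Y_{0:r}}\big\|P_r-\Xi_s(\mathsf T^{\gamma^*}(\cdot\mid\mathbf w_r))\big\|,$$
where the data set is held fixed and the test sequence is independent of it. Both main theorems follow from one inequality.

**Proposition 5.1.** *For every source, every data set and every $\beta\ge0$,*
$$\mathrm{Err}_r\le\varepsilon_{M,r}+(2M+1)\frac{L_\psi}{s}+(1+\sqrt2)\sqrt{\frac{D(\tilde\pi\|\pi)}2}+\frac{\eta_0}{\sqrt2}.$$

### 5.1 The Bound for Stationary Ergodic Sources

**Theorem 5.2.** *Let $Z$ be stationary and ergodic. Let the training pairs be the blocks $(q^s(Y_j),\dots,q^s(Y_{j+M}))$, $1\le j\le K$, of a single trajectory. Then, almost surely,*
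$$\limsup_{M\to\infty}\ \limsup_{s\to\infty}\ \limsup_{(n,m,\beta)\to\infty}\ \limsup_{K\to\infty}\ \sup_{r\ge M}\ \mathrm{Err}_r=0 .$$

We follow two conventions of the proof in [AFSY]. First, the ranges in (3.1) are fixed for each $(M,s)$, and $n,m$ grow through aligning levels. Second, ergodic means that shift-invariant events are trivial. The assumption displayed there mentions only one-site averages, but its proof applies Birkhoff's theorem to whole windows.

### 5.2 The Bound for Markovian Sources

**Theorem 5.3.** *Let $Z$ be Markov of order $N$, and let $r\ge M\ge N$, $\beta\ge0$ and $\delta\in(0,1)$. Let the $K\ge1$ training pairs be independent with law $\pi$. With probability at least $1-\delta$,*
$$\mathrm{Err}_r\le\boldsymbol\alpha^{\lfloor M/N\rfloor}+(2M+1)\frac{L_\psi}{s}+(1+\sqrt2)\sqrt{\frac{R^{M+1}\log(2R^{M+1}/\delta)}{2K}}+\frac{\eta_0}{\sqrt2}.$$

The original bound is stated in terms of $C_\delta=R\log2+M\log R+\log(3/\delta)$ and
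$$\eta=2L_\varphi M(M-1)Re^{-\beta M_{\mathbb U}}+\big(1+L_\varphi M\sqrt d\big)\frac{M_{\mathbb X}}{n-1}+M_{\mathbb X}\sqrt d\,R^{2M}\frac{M_{\mathbb U}}{m-1}.$$
Here $L_\varphi\ge0$ is the Lipschitz constant of the interpolating network of [AFSY]. Its value plays no role for us.

**Corollary 5.4** (the main theorem of [AFSY, §5.2]). *In the setting of Theorem 5.3, with probability at least $1-\delta$,*
$$\mathrm{Err}_r\le\boldsymbol\alpha^{\lfloor M/N\rfloor}+\Big(1+\frac{2M}{q_{\min}}\Big)\frac{L_\psi}{s}+(1+\sqrt2)\sqrt{\frac{R^MC_\delta}{q_{\min}\,\mu^s_{\min}\,K}}+\frac{\eta}{\sqrt2}.$$

*Proof.* Compare with Theorem 5.3 term by term. By (2.1), $q_{\min}\le1$ and $R\le1/\theta$. Since $2R\le2^R$, we have $\log(2R^{M+1}/\delta)\le C_\delta$. Finally, $\eta_0\le\eta$. ∎

The original statement also assumes $\eta\le1$ and $K\ge8\theta^{-M}(M\log R+\log(3/\delta))$. Neither condition is needed here.

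### 5.3 Other Stability and Continuity Conditions

Proposition 5.1 assumes nothing about the law of $Z$, so any filter stability estimate for $\varepsilon_{M,r}$ can be inserted into it. Condition (A2) is used only to bound the oscillation of $\psi$ on a cell. If the densities merely have a modulus of continuity $\omega_\psi$, all our bounds hold with $\frac12\omega_\psi(2/s)$ in place of $L_\psi/s$.

## 6. Conclusion

Both prediction theorems reduce to Proposition 5.1, in which the data enter only through $D(\tilde\pi\|\pi)$ and the network only through two grid spacings. The comparison network needs just three distinct layers, so the results also hold at every depth of at least three. It remains a lookup table, and both its width and the sample size required by the bound are still exponential in $M$.

## Appendix A. Proofs for Section 2

### A.1 An Auxiliary Result

Write $\nu\otimes G$ for the joint law with first marginal $\nu$ and conditional kernel $G$.

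**Lemma A.1.** *For laws $\nu,\nu'$ and kernels $G,G'$ on standard Borel spaces,*
$$\int\|G(\cdot\mid x)-G'(\cdot\mid x)\|\,\nu(dx)=\|\nu\otimes G-\nu\otimes G'\|\le\|\nu\otimes G-\nu'\otimes G'\|+\|\nu-\nu'\|.$$

*Proof.* Total variation is half the $L^1$ distance of densities. This gives the equality, and also $\|\nu'\otimes G'-\nu\otimes G'\|=\|\nu-\nu'\|$. Now apply the triangle inequality. ∎

### A.2 Proof of Proposition 2.2

Let $\bar Q$ be the channel whose density is $\psi$ averaged over each cell:
$$\bar\psi(y\mid z)=Q(C_v\mid z)/\mu(C_v),\qquad y\in C_v.$$
By (A2), $|\psi-\bar\psi|\le2L_\psi/s$, so $\|Q(\cdot\mid z)-\bar Q(\cdot\mid z)\|\le L_\psi/s$. Let $\bar Y$ be the observations of $Z$ through $\bar Q$. Conditioning on $Z$ and using subadditivity, the laws of any $j$ corresponding coordinates of $Y$ and $\bar Y$ differ by at most $jL_\psi/s$.

On $C_{w_1}\times\dots\times C_{w_M}\times C_v$, the density of $\bar Y_{r-M+1:r+1}$ is the constant
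$$\frac{p(w)\,\hat P(v\mid w)}{\mu(C_{w_1})\cdots\mu(C_{w_M})\,\mu(C_v)}.$$
Hence $\Xi_s(\hat P(\cdot\mid w))$ is exactly the conditional law of $\bar Y_{r+1}$ given a window that quantizes to $w$.

Apply Lemma A.1 to the pair (window, next observation) under the two channels. The joint laws differ by at most $(M+1)L_\psi/s$, and the window laws by at most $ML_\psi/s$. ∎

### A.3 Proof of Proposition 2.3

Let $u_j=\Pr(Z_j=\cdot\mid Y_{0:j-1})\in\mathbb R^S$ and $A_j=\mathbb E|u_j|_2^2\le1$. For $r\ge M$, put
$$u'=\Pr(Z_{r+1}=\cdot\mid Y_{r-M+1:r})=\mathbb E[u_{r+1}\mid Y_{r-M+1:r}].$$
The pair $(Z,Y)$ is stationary, so $\mathbb E|u'|_2^2=A_M$. By orthogonality,
$$\mathbb E|u_{r+1}-u'|_2^2=A_{r+1}-A_M.$$
Taking $r=M$ shows that $A_j$ is nondecreasing, so it has a limit $A_\infty$. Since $P_r=u_{r+1}Q$ and $P_r^M=u'Q$, contraction and the Cauchy–Schwarz inequality give
$$\sup_{r\ge M}\varepsilon_{M,r}\le\tfrac12\sqrt{|S|\,(A_\infty-A_M)}\longrightarrow0.\qquad∎$$

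### A.4 Proof of Proposition 2.4

Let $k=\lfloor M/N\rfloor$ and $t_i=r-(k-i)N$ for $1\le i\le k$. Each block $Z_{t_i-N+1:t_i}$ has its time indices inside the window. Let $\lambda_i$ and $\lambda_i'$ be its conditional laws given $Y_{0:t_i}$ and $Y_{r-M+1:t_i}$, respectively.

Fix $i<k$ and condition on $Y_{0:t_i}$. By the Markov property, $\lambda_{i+1}$ and $\lambda'_{i+1}$ are the posteriors for the priors $\lambda_i\mathbf T$ and $\lambda_i'\mathbf T$, after observing $Y_{t_i+1:t_{i+1}}$ through $\mathbf Q$. By (A1), both posteriors are defined for every observation. The true conditional law of that observation is $\lambda_i\mathbf T\mathbf Q$.

Apply Lemma A.1 to the pair (observed block, hidden block) under the two priors. The channel is the same, so the joint laws are at distance $\|\lambda_i\mathbf T-\lambda_i'\mathbf T\|$. With Dobrushin's contraction, this gives
$$\mathbb E\big[\|\lambda_{i+1}-\lambda'_{i+1}\|\,\big|\,Y_{0:t_i}\big]\le\|\lambda_i\mathbf T-\lambda_i'\mathbf T\|+\|\lambda_i\mathbf T\mathbf Q-\lambda_i'\mathbf T\mathbf Q\|\le\boldsymbol\alpha\,\|\lambda_i-\lambda_i'\|.$$
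Since $\|\lambda_1-\lambda_1'\|\le1$, we obtain $\mathbb E\|\lambda_k-\lambda_k'\|\le\boldsymbol\alpha^{k-1}$.

Finally, $P_r$ and $P_r^M$ are the first marginals of $\lambda_k\mathbf T\mathbf Q$ and $\lambda_k'\mathbf T\mathbf Q$. This contributes one more factor $1-\delta(\mathbf T)\le\boldsymbol\alpha$. ∎

## Appendix B. Proof of Theorem 4.1

All weights that are not specified are zero.

*Step 1: placement.* Take $W_V=0$ and the feed-forward map
$$(a,b,g,z)\longmapsto\big(\sigma(a),\ \sigma(b),\ \sigma((b-R)\mathbf 1+Ra),\ 0\big),$$
which has $2M+1$ hidden units. Since $1\le w_i\le R$, it sends $(e_i,w_i,g,z)$ to $(e_i,w_i,w_ie_i,0)$. Repeating it changes nothing. Use it for the first $\max\{M-1,1\}$ layers.

*Step 2: averaging.* If $M=1$, the gather block already equals $w$. Otherwise, give layer $M$ the feed-forward map $x\mapsto(\sigma(a),0,0,0)$, together with $W_Q=W_K=0$ and $W_Vx=(0,0,Mg,0)$. All attention weights equal $1/M$, whatever $\beta$ is. Every gather block therefore becomes $\sum_jw_je_j=w$.

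So far, all weights are integers of modulus at most $\max\{R,M\}\le M_{\mathbb U}$, and all token coordinates are integers in $[0,R]$. Thus the weights lie on their grid, and $Q_n$ has changed nothing.

*Step 3: lookup.* The code $c(w)=\sum_{j=1}^Mw_jR^{j-1}$ is linear in $w$. It maps $\Lambda^M$ bijectively onto a set $I$ of $R^M$ consecutive integers in $[1,2R^M]$.

Put $B=\log(1/\theta)$. Let $z_{c(w)}\in\mathbb R^R$ be $\log\hat P(\cdot\mid w)$, with each entry rounded up to a multiple of $h_{\mathbb U}$. By (2.2), its entries lie in $[-B,0]$. Set $z_k=0$ for $k<\min I$, and let
$$\Delta_k=z_k-2z_{k-1}+z_{k-2},\qquad k\in I.$$
The entries of $\Delta_k$ are multiples of $h_{\mathbb U}$ in $[-2B,2B]$, so they lie on the weight grid by (3.1). For every integer $j\le\max I$,
$$z_j=\sum_{k\in I}\Delta_k\,\sigma(j-k+1),$$
because both sides vanish for $j<\min I$ and have the same second differences.

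For the last layer, take $W_V=0$ and the feed-forward map
$$(a,b,g,z)\longmapsto\Big(\sigma(a),\ 0,\ 0,\ \sum_{k\in I}\Delta_k\,\sigma(c(g)-k+1)\Big).$$
It has $R^M+M$ hidden units. Apart from the $\Delta_k$, its weights and biases are integers of modulus at most $2R^M\le M_{\mathbb U}$. It outputs the logits $z_{c(w)}$.

*Step 4: rounding.* Since $B\le M_{\mathbb X}$, the last application of $Q_n$ moves each logit by at most $h_{\mathbb X}/2$. The final logits minus $\log\hat P(\cdot\mid w)$ therefore have entries in
$$[-h_{\mathbb X}/2,\ h_{\mathbb U}+h_{\mathbb X}/2]=h_{\mathbb U}/2+[-\eta_0,\eta_0].$$
The softmax ignores the common shift $h_{\mathbb U}/2$, which proves the theorem. ∎

## Appendix C. Proofs for Section 5

### C.1 An Auxiliary Result

**Lemma C.1.** *Let $\tilde\pi$ be the empirical law of $K$ independent samples from a strictly positive law $\pi$ on $J$ points. With probability at least $1-\delta$,*
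$$K\,D(\tilde\pi\|\pi)\le J\log(2J/\delta).$$

*Proof.* The count $n_x=K\tilde\pi(x)$ is binomial with mean $\lambda_x=K\pi(x)$. Put $\phi_x(j)=j\log(j/\lambda_x)-j+\lambda_x$. Since $\sum_xn_x=\sum_x\lambda_x$,
$$K\,D(\tilde\pi\|\pi)=\sum_x\phi_x(n_x).$$
For $u>0$, we have $\mathbb E\,u^{n_x}\le e^{\lambda_x(u-1)}$. Markov's inequality with $u=j/\lambda_x$ (or $u\downarrow0$ if $j=0$) gives the Chernoff bounds
$$\Pr(n_x\ge j)\le e^{-\phi_x(j)}\quad(j\ge\lambda_x),\qquad \Pr(n_x\le j)\le e^{-\phi_x(j)}\quad(0\le j\le\lambda_x).$$
On each side of $\lambda_x$, apply these to the nearest integer $j\ge0$ with $\phi_x(j)>t$, if there is one. This yields $\Pr(\phi_x(n_x)>t)\le2e^{-t}$. Take $t=\log(2J/\delta)$ and a union bound over $x$. ∎

### C.2 Proof of Proposition 5.1

For a policy $\gamma$, define the joint law
$$\pi_\gamma(w,v)=p(w)\,\mathsf T^\gamma(v\mid w),$$
using the true window law $p$. Write $\pi^*=\pi_{\gamma^*}$, $\pi^\circ=\pi_{\gamma^\circ}$ and $\mathcal D=D(\tilde\pi\|\pi)$. The laws $\pi$ and $\pi_\gamma$ are strictly positive, so all divergences below are finite.

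*Step 1: reduction to joint laws.* The kernel $\Xi_s$ does not increase total variation, and
$$\sum_wp(w)\,\|\hat P(\cdot\mid w)-\mathsf T^{\gamma^*}(\cdot\mid w)\|=\|\pi-\pi^*\|.$$
The triangle inequality and Proposition 2.2 therefore give
$$\mathrm{Err}_r\le\varepsilon_{M,r}+(2M+1)\frac{L_\psi}s+\|\pi-\pi^*\|.$$

*Step 2: optimality.* The difference $D(\tilde\pi\|\pi_\gamma)-V(\gamma)$ does not depend on $\gamma$. By optimality of $\gamma^*$ and then Jensen's inequality,
$$D(\tilde\pi\|\pi^*)\le D(\tilde\pi\|\pi^\circ)=2\mathcal D+\sum_{\tilde\pi>0}\tilde\pi\log\frac{\pi^2}{\tilde\pi\,\pi^\circ}\le2\mathcal D+\log\sum\frac{\pi^2}{\pi^\circ}, \tag{C.1}$$
where the sums run over pairs $(w,v)$.

Let $\mathbb E_w$ denote the mean under $\hat P(\cdot\mid w)$. By Theorem 4.1, the arithmetic–geometric mean inequality and $\cosh x\le e^{x^2/2}$,
$$\sum\frac{\pi^2}{\pi^\circ}=\sum_wp(w)\,\big(\mathbb E_we^{f_w}\big)\big(\mathbb E_we^{-f_w}\big)\le\sum_wp(w)\,\big(\mathbb E_w\cosh f_w\big)^2\le e^{\eta_0^2}. \tag{C.2}$$
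Hence $D(\tilde\pi\|\pi^*)\le2\mathcal D+\eta_0^2$.

*Step 3: return to total variation.* Applying Pinsker's inequality twice,
$$\|\pi-\pi^*\|\le\|\tilde\pi-\pi\|+\|\tilde\pi-\pi^*\|\le\sqrt{\frac{\mathcal D}2}+\sqrt{\mathcal D+\frac{\eta_0^2}2}\le(1+\sqrt2)\sqrt{\frac{\mathcal D}2}+\frac{\eta_0}{\sqrt2}.$$
Substituting into Step 1 completes the proof. ∎

### C.3 Proof of Theorem 5.3

Insert Proposition 2.4 and Lemma C.1, with $J=R^{M+1}$, into Proposition 5.1. ∎

### C.4 Proof of Theorem 5.2

By stationarity, $\pi$ does not depend on $r$. Fix $M$, $s$ and a word $x=(x_0,\dots,x_M)\in\Lambda^{M+1}$. Let $I_j$ be the indicator that the $j$th training block equals $x$, and put
$$F_j=\mathbb E[I_j\mid Z]=\prod_{i=0}^MQ(C_{x_i}\mid Z_{j+i}).$$
By Birkhoff's ergodic theorem, the averages of $F_j$ converge almost surely to $\mathbb EF_1=\pi(x)$.

Given $Z$, the variables $I_j-F_j$ are centered and bounded, and they are independent along each residue class of $j$ modulo $M+1$. By the strong law of large numbers, their averages tend to zero almost surely. Hence $\tilde\pi(x)\to\pi(x)$ almost surely.

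There are countably many triples $(M,s,x)$. So, on a single event of probability one, $D(\tilde\pi\|\pi)\to0$ as $K\to\infty$ for all $M$ and $s$. On this event, Proposition 5.1 gives, for all aligning levels and all $\beta$,
$$\limsup_{K\to\infty}\ \sup_{r\ge M}\mathrm{Err}_r\le\sup_{r\ge M}\varepsilon_{M,r}+(2M+1)\frac{L_\psi}s+\frac{\eta_0}{\sqrt2}.$$
Let $n,m\to\infty$, then $s\to\infty$, and finally $M\to\infty$, using Proposition 2.3. ∎
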